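# Unbalanced Computation Lowers the Memory-Independent Communication Cost of Classical Parallel Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3D algorithm is regarded as bandwidth optimal, constant included, among classical parallel matrix multiplication algorithms that balance either the computation or the data. We show that these two hypotheses lead to different constants. For dimensions $m\ge n\ge k$ and $P$ processors with unlimited memory, where $mn/k^2\ll P\ll nk$, the 3D algorithm moves about $3(mnk/P)^{2/3}$ words along its critical path. Assuming only balanced data, we prove a lower bound with constant $(96/5)^{1/3}\approx2.678$. An algorithm with deliberately unequal subproblems attains this constant when a processor can receive one word and send two in each step, and hence also when only received words are counted. In the standard model, with one send and one receive per step, it achieves $2.706$. This is within $1.1\%$ of optimal and is below the lower bound previously stated for that model.

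## 1 Introduction

A memory-independent communication lower bound needs some balance assumption, since otherwise one processor could own all the data and do all the work. Al Daas, Ballard, Grigori, Kumar, and Rouse [1] state their bound for classical matrix multiplication under either of two assumptions: balanced computation or balanced data. For large $P$ its leading term is $3(mnk/P)^{2/3}$. The 3D algorithm, which balances both, has exactly this cost.

We ask whether the two assumptions really are interchangeable. If the matrices are spread evenly and the aim is to minimize communication time, how should the *work* be spread?

Our main result is that it should be spread unevenly when $mn/k^2\ll P\ll nk$. Theorem 1 in §4 gives a lower bound with constant $(96/5)^{1/3}$ for all classical algorithms with balanced data. Theorem 2 in §5 shows that this constant is exact if processors can send at least twice as fast as they receive. In the optimal algorithm, about three eighths of the processors do twice the average work, and the loads of the others follow a power law.

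With equal send and receive rates, which is the model of [1], the constant lies between $2.677$ and $2.706$. We do not close this last gap. The upper bound already shows that the balanced-data half of [1, Theorem 1] fails as a bound on the critical path. In §6 we locate the step that fails and confirm that the balanced-computation half is correct.

The saving has a simple source. A processor *receives* its operands and *sends* its partial results, and it can do both at once. It can therefore handle a larger subproblem, with better data reuse, if lightly loaded processors serve the other ends of its transfers. The saving is limited because a result cannot leave before its operands arrive. We capture this constraint in an ordered version of the Loomis–Whitney inequality (Lemma 4). The lower bound then follows by charging about $\sqrt t$ for a word moved at time $t$.

## 2 Related Work

### 2.1 Memory-Independent Bounds

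Aggarwal, Chandra, and Snir [4] prove an $\Omega(n^2/P^{2/3})$ bound for square matrices in the LPRAM model. Irony, Toledo, and Tiskin [11] obtain distributed-memory bounds from the Loomis–Whitney inequality [14], and Ballard et al. [5] relate such bounds to strong scaling. Demmel et al. [7] identify three regimes for rectangular matrices, for which Al Daas et al. [1] give the constants 1, 2, and 3.

Later work treats symmetric kernels [2] and sparse products [8]. Gupta, Suomela, and Vahidi [10] prove asymptotic bounds for certain rectangular shapes that also cover nonclassical algorithms. To our knowledge, the constant 3 for dense classical multiplication has not been revisited. Table 1 summarizes our results.

| Per step, a processor may | Balanced computation and data | Balanced data only |
|---|---|---|
| receive one word and send one | $3$ (see [1]) | between $2.677$ and $2.706$ |
| receive one word and send two or more | $3$ | $(96/5)^{1/3}\approx 2.678$ |
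| receive one word or send one | at least $6$ | $3\cdot2^{2/3}\approx4.762$ |

*Table 1. Optimal coefficient of $(mnk/P)^{2/3}$ for classical algorithms when $mn/k^2\ll P\ll nk$. The entries follow from Theorems 1 and 2 and Propositions 1–3.*

### 2.2 Unbalanced Computation

The closest work is that of Scquizzato and Silvestri [16], who point out that balancing the work is usually assumed rather than proved to be optimal. Under mild hypotheses they prove an $\Omega(W^{2/3})$ bound in the BSP model, where $W$ is the largest work of a processor. This excludes an asymptotic gain from imbalance, but does not determine constants. Kwasniewski et al. [13] leave some processors unused when $P$ factors badly. Their purpose is to approach the cost of an ideal grid, whereas our algorithm goes below that cost.

### 2.3 Parallel Algorithms

The 3D algorithm [3, 1] and its relatives [17, 7, 13] give every processor a box of the same size. We also use boxes, but of many sizes. Within a box we fetch rows and columns at equal rates, so that the computable part of the output is a growing square. This order appears as the alternating greedy schedule of Dongarra et al. [9] for master–worker platforms. Routing by edge coloring is standard; see, for example, [10].

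## 3 Preliminaries

### 3.1 Parallel Computation Model

We compute $\mathbf C=\mathbf A\mathbf B$, where $\mathbf A$ is $n_1\times n_2$ and $\mathbf B$ is $n_2\times n_3$. Let $m\ge n\ge k$ be the sorted dimensions, and put
$$b=\left(\frac{mnk}{P}\right)^{1/3},\qquad \omega=\left\lceil\frac{mn+mk+nk}{P}\right\rceil .$$

The $P$ processors are fully connected and have unlimited memory. As in [1], we count only bandwidth. Time is divided into *steps*. In one step, each processor can receive one word and send up to $\sigma$ words, where $\sigma$ is a positive integer or $\infty$. A word sent in step $t$ must be computable from what the sender holds after step $t-1$. The cost $T$ is the number of steps.

The case $\sigma=1$ is the bidirectional model of [1, §3.1]: if each message starts as early as its dependencies allow, then $T$ is the number of words along the critical path. For $\sigma=\infty$, a round of communication costs the largest number of words that any processor receives. This is the load measure of the MPC model [6], summed over rounds.

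Algorithms are *classical*. Every word is an input entry or a partial sum of the products $\mathbf A(i,l)\mathbf B(l,j)$ for one pair $(i,j)$. A processor can form a product whose operands it holds, and it can add disjoint partial sums of the same entry.

Each matrix entry has one *owner*, which holds it at the start (for inputs) or at the end (for outputs). The data are *balanced* if no processor owns more than $\omega$ entries.

Let $F_p$ be the set of triples $(i,l,j)$ whose products are formed by processor $p$. If a product is formed more than once, we count only the copy used in the final result. Thus $\sum_p|F_p|=mnk=Pb^3$. We write $\phi_{\mathbf A},\phi_{\mathbf B},\phi_{\mathbf C}$ for the projections onto $(i,l)$, $(l,j)$, and $(i,j)$.

Unless stated otherwise, asymptotic statements refer to any sequence of instances with
$$\frac{Pk^2}{mn}\to\infty\qquad\text{and}\qquad\frac{P}{nk}\to0. \tag{R}$$
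The first condition places us well inside the third case of [1]. The second says that each matrix has many more entries than there are processors. Since $b^3/k^3=mn/(Pk^2)$, $m/b^3=P/(nk)$, and $\omega\le 3b^3/k+1$, they imply
$$b\to\infty,\qquad b=o(k),\qquad m=o(b^3),\qquad \omega=o(b^2). \tag{1}$$

### 3.2 Fundamental Results

We use three known results. The first is the data access bound of [1, §§4.1–4.2], with the parameter $P$ there replaced by the real number $mnk/V$. It is needed only in §6.

**Lemma 1 ([1]).** *Every set $F$ of $V$ triples in the iteration space satisfies $|\phi_{\mathbf A}(F)|+|\phi_{\mathbf B}(F)|+|\phi_{\mathbf C}(F)|\ge D(V)$, where*
$$D(V)=\begin{cases}3V^{2/3}&0\le V\le k^3,\\ V/k+2\sqrt{kV}&k^3\le V\le n^2k,\\ V/k+V/n+nk&n^2k\le V.\end{cases}$$

Differentiation shows that $D$ is concave, with slope at least $1/k+1/n$. Also $D(V)\ge3V^{2/3}$ by the AM–GM inequality. Up to the rounding in $\omega$, the bound stated in [1, Theorem 1] is $D(b^3)-\omega$.

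**Lemma 2 (Kőnig [12]).** *Let $h$ be an integer. A set of transfers of words already held by their senders can be completed in $h$ steps if every processor receives at most $h$ words and sends at most $\sigma h$.*

To obtain this form, split each sender into $\sigma$ vertices of degree at most $h$. Kőnig's theorem partitions the resulting bipartite multigraph into $h$ matchings.

**Lemma 3 (Richter [15]).** *Given finitely many integrable real functions on a probability space, there is a finitely supported probability measure on that space under which they have the same means.*

## 4 Main Lower Bound Result

### 4.1 Charging Words to Processors

We charge each transmitted word to exactly one processor. An input entry is charged to its receiver, and a partial sum is charged to its sender. This rule has three properties.

- **(a)** At most $P$ words are charged in any step, because each processor receives at most one.
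- **(b)** Processor $p$ is charged for every entry of $\phi_{\mathbf A}(F_p)$ and $\phi_{\mathbf B}(F_p)$ that it does not own.
- **(c)** If $(i,j)\in\phi_{\mathbf C}(F_p)$ and $p$ does not own $\mathbf C(i,j)$, then $p$ sends a partial sum of $\mathbf C(i,j)$. Before the last step in which it does so, it has obtained the operands of all triples $(i,l,j)\in F_p$.

Property (c) holds because each of these products, after being formed, must leave $p$ inside a partial sum of $\mathbf C(i,j)$.

### 4.2 Key Geometric Inequality

The Loomis–Whitney inequality sees only the sizes of the three projections. The next lemma also records how early the inputs are needed.

**Lemma 4 (Ordered Loomis–Whitney inequality).** *Let $F$ be a finite nonempty set of triples, and list $\phi_{\mathbf C}(F)$ in any order as $e_1,\dots,e_Y$. Let $X_y$ be the total number of entries of $\mathbf A$ and $\mathbf B$ used by the triples of $F$ that project to $e_1,\dots,e_y$. Then*
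$$X_Y^{3/2}\sum_{y=1}^Y X_y^{1/2}\ \ge\ \frac{16}{5}\,|F|^2 .$$

*Proof.* Define the *depth* of $e_y$ as the number of triples of $F$ that project to it. For $d\ge1$, let $N_d(y)$ be the number of entries among $e_1,\dots,e_y$ of depth at least $d$. Suppose these entries occupy $I_d(y)$ rows and $J_d(y)$ columns, so that $N_d(y)\le I_d(y)J_d(y)$.

An entry of depth $d$ in row $i$ uses $d$ entries of row $i$ of $\mathbf A$. Moreover, $\sum_d I_d(y)$ is the sum over rows of the largest depth occurring in that row among $e_1,\dots,e_y$. Hence at least $\sum_dI_d(y)$ entries of $\mathbf A$ are used, and similarly at least $\sum_dJ_d(y)$ entries of $\mathbf B$. Therefore
$$X_y\ \ge\ \sum_d\bigl(I_d(y)+J_d(y)\bigr)\ \ge\ 2\sum_dN_d(y)^{1/2}. \tag{2}$$

Put $\ell_d=N_d(Y)$, so that $\sum_d\ell_d=|F|$. Let $\mathbf v_y$ be the vector whose $d$th coordinate is $N_d(y)^{1/4}$. By (2), $X_y^{1/2}\ge\sqrt2\,\|\mathbf v_y\|_2$.

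As $y$ increases, $N_d(y)$ takes each of the values $1,\dots,\ell_d$. The $d$th coordinate of $\sum_y\mathbf v_y$ is therefore at least $\sum_{j=1}^{\ell_d}j^{1/4}\ge\frac45\ell_d^{5/4}$. The triangle inequality gives
$$\sum_yX_y^{1/2}\ \ge\ \sqrt2\,\Bigl\|\sum_y\mathbf v_y\Bigr\|_2\ \ge\ \frac{4\sqrt2}{5}\Bigl(\sum_d\ell_d^{5/2}\Bigr)^{1/2}.$$
Combining this with (2) for $y=Y$, we obtain
$$X_Y^{3/2}\sum_yX_y^{1/2}\ \ge\ \frac{16}{5}\Bigl(\sum_d\ell_d^{1/2}\Bigr)^{3/2}\Bigl(\sum_d\ell_d^{5/2}\Bigr)^{1/2}\ \ge\ \frac{16}{5}\Bigl(\sum_d\ell_d\Bigr)^2 .$$
The last step is Hölder's inequality applied to $\ell_d=(\ell_d^{1/2})^{3/4}(\ell_d^{5/2})^{1/4}$. ∎

The constant is best possible. For an $x\times z\times x$ box whose outputs are listed as a growing square, $X_y\sim2z\sqrt y$, and the ratio of the two sides tends to 1 as $x\to\infty$.

### 4.3 Communication Lower Bound

We now combine the charging rule with Lemma 4. The result holds for all dimensions and all $P$, with no assumption on how the work is divided.

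**Theorem 1.** *For every $\sigma$, a classical algorithm with balanced data has cost*
$$T\ \ge\ \left(\frac{96}{5}\right)^{1/3}\left(\frac{mnk}{P}\right)^{2/3}-2\omega .$$

*Proof.* Add $\omega$ steps before the execution, in which each processor reads the inputs it owns, one per step. Add $\omega$ steps after it, in which each processor writes the outputs it owns, one per step. Charge each read or write to the processor performing it. There are now $T'=T+2\omega$ steps, and at most $P$ words are charged in each.

Give a word charged in step $t$ the price
$$\pi_t=\int_{t-1}^t\sqrt s\,ds\ \ge\ \sqrt{t-1}.$$
The total price of all words is at most $\frac23P\,T'^{3/2}$.

Fix a processor $p$ with $F_p\ne\emptyset$. For an entry of $\phi_{\mathbf C}(F_p)$, define its *departure* as the step in which $p$ writes it, if $p$ owns it. Otherwise its departure is the last step in which $p$ sends a partial sum of it. List the entries by departure, $t_1\le\dots\le t_Y$, and define $X_y$ as in Lemma 4.

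Processor $p$ obtains at most one input entry per step, and prices increase with time. Its inputs therefore cost at least $\pi_1+\dots+\pi_{X_Y}=\frac23X_Y^{3/2}$.

By (c), and because the writes come last, all $X_y$ operands of the first $y$ outputs are obtained before step $t_y$. Hence $X_y\le t_y-1$, and the $y$th output costs at least $X_y^{1/2}$. By the AM–GM inequality and Lemma 4, the total price charged to $p$ is at least
$$\frac23X_Y^{3/2}+\sum_yX_y^{1/2}\ \ge\ 2\sqrt{\frac23\cdot\frac{16}{5}}\;|F_p|\ =\ \sqrt{\frac{128}{15}}\;|F_p| .$$

Summing over $p$ gives $\frac23P\,T'^{3/2}\ge\sqrt{128/15}\;Pb^3$, that is, $T'^3\ge\frac{96}{5}b^6$. ∎

**Corollary 1.** *Classical multiplication of $n\times n$ matrices with balanced data costs at least $(96/5)^{1/3}\,n^2/P^{2/3}-2\lceil3n^2/P\rceil$.*

## 5 Parallel Algorithm

The proof of Theorem 1 indicates what a matching algorithm should do. Each processor should fetch operands at full speed from the start, grow a square of outputs, and send each output as soon as it is ready. The network should also carry $P$ words in every step. Since the traffic of each working processor increases with time, processors must finish at different times, and so their subproblems must differ in size.

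**Theorem 2.** *Assume (R), and fix any balanced distribution of the data.*

1. *For $\sigma\ge2$, there is a classical algorithm of cost $\bigl((96/5)^{1/3}+o(1)\bigr)b^2$, which is optimal to leading order. No processor performs more than $(2+o(1))\,mnk/P$ multiplications.*
2. *For $\sigma=1$ and all sufficiently large instances, there is a classical algorithm of cost at most $2.706\,b^2$. No processor performs more than $1.65\,mnk/P$ multiplications.*

For square matrices, (R) says that $P\to\infty$ and $P=o(n^2)$. Throughout this section we may take $\sigma\in\{1,2\}$.

We first describe the activity of one processor in scaled units. By time $t\in[0,1]$ it has fetched $x(t)$ rows of a block of $\mathbf A$ and $x(t)$ columns of a block of $\mathbf B$, all of length $z$. It has also sent their $x(t)^2$ inner products.

**Definition 1.** A *task* consists of a number $z>0$ and a continuous, concave, nondecreasing function $x$ on $[0,1]$ with $x(0)=0$. Its *receive rate* $r=2zx'$ and *send rate* $s=2xx'$ must satisfy $r\le1$ and $s\le\sigma$ almost everywhere. Its *work* is $v=z\,x(1)^2$.

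A *plan* is a probability distribution on tasks such that $\mathbb E[r(t)+s(t)]\le1$ for almost every $t$.

The probabilities represent fractions of the processors; the algorithm is deterministic. Besides working on its own box, a processor uses its spare capacity as a *supplier* of inputs and a *collector* of partial sums for other processors.

> **Algorithm 1. Matrix multiplication with unequal boxes**
>
> *Parameters:* a finite list of tasks with their proportions, a scale $L$, and an integer $J$.
>
> 1. Partition the iteration space into boxes, at most one per processor. A box for task $(z,x)$ has dimensions $\lfloor Lx(1)\rfloor\times\lfloor Lz\rfloor\times\lfloor Lx(1)\rfloor$, except where truncated at a boundary.
> 2. Owners send the input entries to their suppliers.
> 3. In each phase $j=1,\dots,J+1$, every processor with a box does the following concurrently.
>    - If $j\le J$, it receives from suppliers the entries needed to complete the first $\lfloor Lx(j/J)\rfloor$ rows of its block of $\mathbf A$ and columns of its block of $\mathbf B$, as far as these exist.
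>    - If $j\ge2$, it sends to collectors the entries of its local product that became computable in phase $j-1$.
> 4. Collectors add the partial sums of each entry and send the results to the owners, who complete the sums.

### 5.1 Cost Analysis

Steps 2 and 4 must be cheap, so no processor should supply or collect many distinct entries. The next lemma arranges this while nearly respecting the spare capacities.

**Lemma 5.** *Consider at most $P\omega$ items with weights in $[0,\Delta]$. Let $c_1,\dots,c_P\in[0,H]$ have sum at least the total weight, and let $\eta>0$. The items can be assigned so that processor $p$ gets at most $(H/\eta+1)\omega$ items, of total weight at most $c_p+\eta+(H/\eta+1)\Delta$.*

*Proof.* Give processor $p$ exactly $\lfloor c_p/\eta\rfloor+1$ slots. The number $M$ of slots is at least $P$, and $M\eta$ is at least the total weight. Deal the items to the slots cyclically, in order of decreasing weight. Each slot gets at most $\omega$ items.

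Every item in a slot, except the first, weighs at most the average of the $M$ consecutive items ending with it. For a given slot these groups are disjoint, so the slot has weight at most $\Delta+\eta$. Processor $p$ has at most $c_p/\eta+1$ slots, and both bounds follow. ∎

**Lemma 6.** *Suppose a plan has mean work $w>0$, and each of its tasks has work at most $\lambda w$. Under (R), for any balanced distribution of the data, there is a classical algorithm of cost at most $(w^{-2/3}+o(1))b^2$ in which no processor performs more than $(\lambda+o(1))b^3$ multiplications.*

*Proof.* Fix $J$ and put $\varepsilon=1/J$. Implied constants may depend on $J$ and on the plan.

*Discretization.* For a task and $1\le j\le J$, let $R_j$ and $S_j$ be the integrals of $r$ and $s$ over $[(j-1)\varepsilon,j\varepsilon]$. Set $R_{J+1}=S_0=0$. Concavity gives $R_j\le R_{j-1}$ for $j\ge2$. Hence, for $1\le j\le J+1$,
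$$R_j\le\varepsilon,\qquad S_{j-1}\le\sigma\varepsilon,\qquad \mathbb E[R_j+S_{j-1}]\le\varepsilon. \tag{3}$$
By Lemma 3 we can pass to finitely many of the tasks while preserving (3) and the mean work $w$. Index them by $\theta$, with probabilities $\mu_\theta>0$ and works $v_\theta$.

*Partition.* Set $L=(1+\varepsilon)\,b\,w^{-1/3}$. Cut the iteration space along its first index into slabs, one for each task with $v_\theta>0$, of thickness $n_1\mu_\theta v_\theta/w+O(1)$. Tile each slab by a grid of the corresponding boxes, truncating at the boundary. By (1), $L\to\infty$ and $L=o(k)$, so slab $\theta$ contains
$$(1+o(1))\,\frac{\mu_\theta v_\theta}{w}\cdot\frac{mnk}{L^3v_\theta}=(1+o(1))\,\frac{\mu_\theta P}{(1+\varepsilon)^3}$$
boxes. This is eventually at most $\mu_\theta P$, so each box can have its own processor. Each box contains at most $L^3\lambda w=(1+\varepsilon)^3\lambda b^3$ triples.

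A matrix entry corresponds to an axis-parallel line in the iteration space. It is therefore involved in at most $\Delta=O(m/L)$ boxes, and $\Delta=o(L^2)$ by (1).

*Step 3.* Let $r_{pj}$ and $s_{pj}$ be the numbers of words that processor $p$ receives and sends for its own box in phase $j$. Both are zero if $p$ has no box. Otherwise they are at most $L^2R_j+O(L)$ and $L^2S_{j-1}+O(L)$, since truncation only removes words. By (3), there is an integer $h=\varepsilon L^2+O(L)$ such that, for all $p$ and $j$,
$$r_{pj}\le h,\qquad s_{pj}\le\sigma h,\qquad\sum_p(r_{pj}+s_{pj})\le Ph. \tag{4}$$
For each phase, apply Lemma 5 twice, with $H=\sigma h$ and $\eta=\varepsilon h$.

- To choose suppliers, take the input entries as items. Weight each by the number of processors requesting it in this phase, and set $c_p=\sigma h-s_{pj}$.
- To choose collectors, take the output entries as items. Weight each by the number of processors sending a partial sum of it in this phase, and set $c_p=h-r_{pj}$.

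In both cases the hypotheses follow from (4). Counting all of its roles, a processor now receives at most $h+\varepsilon h+o(L^2)$ words in the phase and sends at most $\sigma h+\varepsilon h+o(L^2)$. All of these words are available when the phase begins. By Lemma 2, the phase takes at most $(1+\varepsilon)h+o(L^2)$ steps.

*Steps 2 and 4.* As an owner, a processor transfers at most $(J+1)\omega$ words. As a supplier, and again as a collector, it transfers at most $(J+1)(\sigma/\varepsilon+1)\omega$ words. By Lemma 2 and (1), these two steps cost $O(\omega)=o(L^2)$.

The total cost is at most
$$(J+1)(1+\varepsilon)\varepsilon L^2+o(L^2)=(1+\varepsilon)^4\,w^{-2/3}b^2+o(b^2).$$
This holds for each fixed $J$. Letting $J$ grow sufficiently slowly proves the lemma. ∎

### 5.2 Selection of Box Shapes and Sizes

All of our boxes have the same shape. It is determined by two parameters, $u>0$ and $\delta\in[0,u]$: the aspect ratio is $u$, and the combined rate $r+s$ is capped at $1+\delta$. Define
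$$\xi(t)=\begin{cases}t/2&0\le t\le2\delta,\\[2pt] \sqrt{(1+\delta)^2+(1+\delta)(t-2\delta)}-1&t\ge2\delta.\end{cases}$$
This function is increasing and concave, and it satisfies
$$2\xi'+2\xi\xi'=g(t),\qquad\text{where } g(t)=1+\min\{t/2,\delta\}.$$
It reaches the value $u$ at time
$$\tau=\frac{2u+u^2+\delta^2}{1+\delta}.$$
On $[0,\tau]$ we have $2\xi'\le1$ and $2\xi\xi'=g\xi/(1+\xi)\le(1+\delta)u/(1+u)$. We therefore require
$$\frac{(1+\delta)u}{1+u}\le\sigma. \tag{5}$$

For $a\in(0,1]$, define the *task of duration $a$* by
$$z=\sqrt{a/\tau},\qquad x(t)=z\,\xi\bigl(\tau\min\{t/a,1\}\bigr).$$
For $t<a$, its rates are $2\xi'$ and $2\xi\xi'$ evaluated at $\tau t/a$. For $t>a$, both are zero. Under (5) it is thus a valid task, with work $u^2(a/\tau)^{3/2}$.

It remains to distribute the durations so that the total traffic is constant. This is a renewal equation, which we solve by the usual geometric series.

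**Lemma 7.** *Let $f$ be continuous and nondecreasing on $[0,1]$ with $f(0)=1$, and let $f(t)=0$ for $t>1$. There is a random variable $a\in(0,1]$ such that $\mathbb E f(t/a)=1$ for all $t\in(0,1]$. It satisfies*
$$\mathbb E\,a^{3/2}=\Bigl(\frac32\int_0^1\sqrt t\,f(t)\,dt\Bigr)^{-1}.$$

*Proof.* Let $\rho=f(1)$. If $\rho=1$, take $a=1$. Otherwise, let $U\in(0,1]$ satisfy $\Pr(U\ge t)=(\rho-f(t))/(\rho-1)$ for $t\in[0,1]$. Let $a$ be the product of $N$ independent copies of $U$, where $N$ is independent of them and $\Pr(N=j)=\rho^{-1}(1-\rho^{-1})^j$ for $j\ge0$.

Conditioning on whether $N=0$, and taking a further independent copy $U$, we have for $t\in(0,1]$
$$\begin{aligned}\Pr(a\ge t)&=\frac1\rho+\frac{\rho-1}{\rho}\Pr(Ua\ge t)\\&=\frac1\rho+\frac1\rho\,\mathbb E\bigl[\mathbf 1_{a\ge t}\,(\rho-f(t/a))\bigr]\\&=\frac1\rho+\Pr(a\ge t)-\frac1\rho\,\mathbb Ef(t/a).\end{aligned}$$
Thus $\mathbb Ef(t/a)=1$. Multiplying by $\sqrt t$ and integrating over $(0,1]$ gives $\mathbb E\,a^{3/2}\int_0^1\sqrt t\,f(t)\,dt=\frac23$. ∎

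*Proof of Theorem 2.* Apply Lemma 7 with $f(t)=g(\tau t)$ on $[0,1]$. The task of random duration $a$ has $r(t)+s(t)=f(t/a)$ almost everywhere, so its distribution is a plan. Put
$$K=\frac32\int_0^\tau\sqrt t\,g(t)\,dt=(1+\delta)\tau^{3/2}-\frac{(2\delta)^{5/2}}{5}.$$
Then $\mathbb E\,a^{3/2}=\tau^{3/2}/K$, and Lemma 6 applies with
$$w=\frac{u^2}{K},\qquad\lambda=\frac{K}{\tau^{3/2}}.$$

*Case 1 ($\sigma\ge2$).* Take $u=\delta=5/3$. The left side of (5) is $5/3\le2$. We get $\tau=10/3$ and $K=2\tau^{3/2}$. Hence $\lambda=2$ and
$$w^{-2}=\frac{4\,(10/3)^3}{(5/3)^4}=\frac{96}{5}.$$
Optimality follows from Theorem 1 and (1).

*Case 2 ($\sigma=1$).* Take $u=5/4$ and $\delta=4/5$, so that (5) holds with equality. We get $\tau=209/80$ and
$$K=\frac95\Bigl(\frac{209}{80}\Bigr)^{3/2}-\frac15\Bigl(\frac85\Bigr)^{5/2}<7.6008-0.6476=6.9532 .$$
Hence $w^{-2}<19.81<2.706^3$. Since $\tau^{3/2}>4.222$, we also have $\lambda<1.65$. ∎

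### 5.3 Examples

The simplest choice is $u=\delta=1$, which is valid for $\sigma=1$ and uses only cubes. Half of the processors get cubes of one common size. The side lengths of the other cubes are uniformly distributed between zero and that size. Here $w^{-2}=512/25$, so the constant is already about $2.736$.

In the optimal plan for $\sigma\ge2$, the variable $U$ is uniform on $(0,1]$ and $\rho=8/3$. It follows that $\Pr(a=1)=\frac38$ and $\Pr(a<t)=\frac58t^{3/8}$ for $t\le1$. Three eighths of the processors get boxes of dimensions about $1.49b\times0.90b\times1.49b$, and the others get smaller copies.

In the plan used for $\sigma=1$, five ninths of the processors get the largest box, of dimensions about $1.27b\times1.02b\times1.27b$. Each of them receives about $2.59b^2$ operands and sends about $1.62b^2$ partial sums, all within $2.71b^2$ steps.

## 6 Conclusion

Under (R), balanced data and balanced computation lead to different optimal constants, and unequal work saves about a tenth of the bandwidth cost. The constant for balanced data is exactly $(96/5)^{1/3}$ when $\sigma\ge2$, and it is determined to within $1.1\%$ when $\sigma=1$.

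### 6.1 Comparison to Existing Results

Under (R), the bound stated in [1, Theorem 1] is $(3-o(1))b^2$. Theorem 2(2) therefore contradicts its balanced-data case, read as a bound on the critical path.

The proof in [1] selects one processor and correctly bounds the number of words it receives *plus* the number it sends. It then takes this sum as a lower bound on the critical path. With bidirectional links the two kinds of transfer can overlap, as they do in the last example of §5.3.

Summing over all processors avoids this step and recovers much of the stated result.

**Proposition 1.** *The following hold for classical algorithms and every $\sigma$.*

1. *If no processor performs more than $\lambda b^3$ multiplications, then $T\ge D(\lambda b^3)/\lambda-\omega$, whether or not the data are balanced.*
2. *If the data are balanced and $P\le mn/k^2$, then*
$$T\ \ge\ \frac{D(b^3)-\omega}{1+2\sqrt{Pk^2/(mn)}} .$$

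*Proof.* Let $q_p$ be the number of words charged to $p$, and let $\omega_p$ be the number of entries it owns. By §4.1 and Lemma 1,
$$\sum_pq_p\le PT,\qquad q_p\ge D(|F_p|)-\omega_p. \tag{6}$$

For part 1, concavity gives $D(|F_p|)\ge|F_p|\,D(\lambda b^3)/(\lambda b^3)$. Sum over $p$ and use $\sum_p\omega_p\le P\omega$.

For part 2, we may assume $D(b^3)>\omega$. Put $\kappa=1/k+1/n$, and define $V_0<b^3$ by $D(V_0)=\omega$. Since $q_p\ge0$ and $D$ has slope at least $\kappa$, we have $q_p\ge\kappa(|F_p|-V_0)$. Concavity gives $V_0\le\omega b^3/D(b^3)$. Hence
$$T\ \ge\ \kappa(b^3-V_0)\ \ge\ \frac{\kappa b^3}{D(b^3)}\bigl(D(b^3)-\omega\bigr).$$
For $V\ge k^3$, the formula for $D$ gives $D(V)\le\kappa V+2\sqrt{kV}\le\kappa V\bigl(1+2\sqrt{k^3/V}\bigr)$. Take $V=b^3$. ∎

Part 1 with $\lambda=1$ is the balanced-computation case of [1, Theorem 1], in all three regimes, up to the rounding in $\omega$. Part 2 shows that the balanced-data case holds up to a factor $1-o(1)$ when $P\ll mn/k^2$. Thus the constants 1 and 2 of [1] are unaffected away from the boundary with the third regime.

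### 6.2 Limited-Imbalance Scenarios

The saving in communication is paid for with extra arithmetic on the busiest processors. For small imbalance we can determine the rate of exchange.

**Proposition 2.** *Fix $\lambda\in[1,2]$ and any $\sigma$, and assume (R) and balanced data. Among classical algorithms with at most $(\lambda+o(1))b^3$ multiplications per processor, the least cost $T$ satisfies*
$$\frac{3}{\lambda^{1/3}}-o(1)\ \le\ \frac{T}{b^2}\ \le\ \frac{3+(\lambda-1)^2}{\lambda^{1/3}}+o(1).$$

*Proof.* The lower bound follows from Proposition 1(1) and (1).

For the upper bound, take $u=1$ and $\delta=\lambda-1$, which satisfy (5) with $\sigma=1$. Use the task of duration 1 with probability $1/\lambda$, and the empty task $x\equiv0$ otherwise. Since $g\le\lambda$, this is a plan. It has $w=\tau^{-3/2}/\lambda$ with $\tau=(3+\delta^2)/\lambda$. Apply Lemma 6. ∎

Both bounds equal $3-(\lambda-1)+O((\lambda-1)^2)$. Any fixed allowance for imbalance therefore lowers the constant. To first order, $3\%$ more work on the busiest processor saves $1\%$ of the communication, and no classical algorithm saves more.

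### 6.3 Extensions

One might instead forbid a processor to send and receive in the same step. The argument of [1] is then valid, but its constant is not tight, and unequal work again helps.

**Proposition 3.** *Suppose each processor can either send or receive one word per step. Under (R), the optimal cost of a classical algorithm with balanced data is $(3\cdot2^{2/3}+o(1))b^2$. With balanced computation, the cost is at least $(6-o(1))b^2$.*

*Proof.* Now $q_p\le T$ and $\sum_pq_p\le PT/2$. With balanced computation, the second inequality in (6) gives $T/2\ge3b^2-\omega$. With balanced data, it gives $|F_p|\le((q_p+\omega)/3)^{3/2}$, so
$$3^{3/2}Pb^3\ \le\ (T+\omega)^{1/2}\sum_p(q_p+\omega)\ \le\ \frac P2\,(T+2\omega)^{3/2}.$$
This proves both lower bounds.

For the upper bound, tile the iteration space with at most $\lfloor P/2\rfloor$ cubes of side $L=(2^{1/3}+o(1))b$, truncated at the boundary. Give each cube to its own processor. Use $\lceil P/2\rceil$ other processors only as suppliers and collectors. Assign entries to them by Lemma 5, with $P$ and $\omega$ replaced by $\lceil P/2\rceil$ and $2\omega$. Take capacities $2L^2$ for inputs and $L^2$ for outputs, and $\eta=\varepsilon L^2$.

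All inputs are delivered first, and then all partial sums are returned. In each of these two phases the senders and receivers are disjoint sets, so the schedule of Lemma 2 is valid in this model. Together they take at most $(3+2\varepsilon+o(1))L^2$ steps.

The transfers from and to the owners involve $O(\omega)$ words per processor for fixed $\varepsilon$. Greedy edge coloring schedules them in $O(\omega)=o(b^2)$ steps. Finally, let $\varepsilon\to0$ slowly. ∎

The exact constant for $\sigma=1$ remains open. Theorem 1 makes no use of the limit on sending, so that limit is the natural place to look for a better lower bound. We have also not optimized latency: for fixed $J$, Algorithm 1 has a constant number of phases, but a phase may contain many messages.
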